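\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\pl}{\textup{P\L}}
\newcommand{\PosSLP}{\textup{\textsf{PosSLP}}}
\newcommand{\EqAlg}{\textup{\textsf{EqAlg}}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rank}{rank}

\title{Recognizing non-isolated minima:\\ the complexity of the Polyak--\L ojasiewicz condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Around a local minimum of a $\mathrm{C}^2$ function, the Polyak--\L ojasiewicz condition (\pl{}), quadratic growth, the error bound and the Morse--Bott property are equivalent. In convergence theory they replace positive definiteness of the Hessian, a hypothesis that can be checked by linear algebra. We ask whether they can be checked too. Recognizing local minima of polynomials is coNP-hard. Nevertheless, we show that polynomially many exact arithmetic operations suffice to decide whether a point is a local minimum satisfying \pl{}. The test is a single run of Newton's method. It applies to polynomials of exponential degree given by circuits, and to irrational minimizers known through an approximation. In the bit model, for every fixed degree at least four, the problem is equivalent to testing whether an algebraic power series is zero, whether the kernel of the Hessian has dimension one or arbitrary dimension. In contrast, we show that plain local minimality is coNP-hard already when this kernel has dimension two, and that every \L ojasiewicz inequality strictly weaker than \pl{} is $\forall\R$-hard to decide.
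\end{abstract}

\section{Introduction}

Suppose an algorithm applied to
\[
\min_{x\in\R^n} f(x)
\]
returns a critical point $\bar x$. If $\nabla^2 f(\bar x)$ is positive definite, a Cholesky factorization certifies both that $\bar x$ is a local minimum and that standard methods converge fast near it. This certificate is never available when the minimizers form a continuum. In that situation, convergence analyses rely on inequalities of the following kind.

\begin{definition}
Let $\theta\in[\frac12,1)$. We call $\bar x$ a \emph{$\theta$-minimum} of $f$ if it is a local minimum and there is a $\mu>0$ such that
\begin{equation}\tag{\L}\label{eq:loja}
\big(f(x)-f(\bar x)\big)^{2\theta}\le \frac1{2\mu}\|\nabla f(x)\|^2
\end{equation}
for all $x$ near $\bar x$. A \emph{\pl{} minimum} is a $\frac12$-minimum.
\end{definition}

Let $\bar x$ be a local minimum of a $\mathrm C^2$ function, and let $\mathcal S$ be the set of local minima with the same value. Rebjock and Boumal~\cite{RB} proved that $\bar x$ is a \pl{} minimum if and only if any one of the following holds near $\bar x$:
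\begin{itemize}
\item \emph{quadratic growth}: $f(x)-f(\bar x)\ge c\dist(x,\mathcal S)^2$ for some $c>0$;
\item the \emph{error bound}: $\|\nabla f(x)\|\ge c\dist(x,\mathcal S)$ for some $c>0$;
\item the \emph{Morse--Bott property}: $\mathcal S$ is a $\mathrm C^1$ manifold whose tangent space at $\bar x$ is $\ker\nabla^2f(\bar x)$.
\end{itemize}
Thus there is one canonical substitute for a positive definite Hessian, and it is natural to ask whether it comes with a substitute for the Cholesky test.
\begin{quote}\centering
\emph{Given a polynomial $f$ and a point $\bar x$, how hard is it\\ to decide whether $\bar x$ is a \pl{} minimum?}
\end{quote}
One would expect the problem to be hard. The definition asks for two polynomial inequalities on an unknown neighborhood, and the first of them, $f\ge f(\bar x)$, is by itself coNP-hard to decide~\cite{MK}. The Morse--Bott property suggests a different answer, because it concerns the dimension of a set defined by equations.

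\subsection{Contributions}

Our main result is the following.
\begin{quote}\centering
\emph{\pl{} minima of polynomials can be recognized with\\ polynomially many exact arithmetic operations.}
\end{quote}
We also determine the bit complexity of the problem, and show that weakening \pl{} makes it hard. Table~\ref{tab} gives an overview. Throughout, the \emph{corank} of a point is the dimension of the kernel of the Hessian there.
\begin{itemize}
\item Theorem~\ref{th:main} gives the algorithm for rational points and polynomials given by circuits. Theorem~\ref{th:approx} treats minimizers known only approximately, and provides an explicit neighborhood and \pl{} constant. Corollary~\ref{cor:manifolds} covers equality constraints and error bounds for systems of equations.
\item The algorithm handles numbers with exponentially many digits, so it is not polynomial in the bit model. Theorem~\ref{th:bit} identifies the obstacle: in fixed degree at least four, recognizing \pl{} minima is equivalent to the zero test \EqAlg{} for algebraic power series. The key step is that every series in this problem is the partial minimum of a quartic of polynomial size (Proposition~\ref{prop:realize}).
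\item Theorem~\ref{th:corank} shows that local minimality of a quartic is equivalent to the sign problem \PosSLP{} at corank one, and is coNP-hard at corank two.
\item For $\theta<\frac34$, the $\theta$-minima of a polynomial are its \pl{} minima (Proposition~\ref{prop:identity}). For every $\theta\ge\frac34$, they are $\forall\R$-hard to recognize, even among global minimizers of least-squares problems (Theorem~\ref{th:exponents}).
\end{itemize}

\begin{table}[t]
\centering
\begin{tabular}{|l|c|l|c|}
\hline
Is $\bar x$ a \dots & Corank & Bit complexity & Theorem\\ \hline
\pl{} minimum? & $1$, or arbitrary & equivalent to \EqAlg{} & \ref{th:bit}\\ \hline
local minimum? & $1$ & equivalent to \PosSLP{} & \ref{th:corank}\\
 & $2$ & coNP-hard & \ref{th:corank}\\ \hline
$\theta$-minimum, $\theta\ge\frac34$? & $3$ & coNP-hard & \ref{th:corank}\\
 & arbitrary & $\forall\R$-hard & \ref{th:exponents}\\ \hline
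\end{tabular}
\caption{Quartic polynomials at rational points. The first two problems can be solved with polynomially many arithmetic operations.}
\label{tab}
\end{table}

\subsection{Related work}

\paragraph{Establishing \pl{}.}
For analytic functions, the equivalence of \pl{} and Morse--Bott is due to Feehan~\cite{Feehan}. It rests on the Lyapunov--Schmidt reduction, which is also our starting point; see~\cite{Chill} and \cite[Lem.~2.15]{RB}. Exponents of specific problems are usually found by calculus rules or by hand; see~\cite{LiPong}, and~\cite{ERA} with its references for recent results. We know of no earlier study of the decision problem. Applying quantifier elimination to the definition takes a number of operations exponential in $n$.

\paragraph{Complexity of local optimality.}
Murty and Kabadi~\cite{MK} proved hardness for quartics, and Ahmadi and Zhang~\cite{AZ} gave a polynomial-time algorithm for cubics. The classical hard quartics have a zero Hessian, so they say nothing about small corank.

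\paragraph{Zero tests by Newton's method.}
Combining quadratic convergence with a doubly exponential separation bound goes back at least to Tiwari~\cite{Tiwari}, and testing an identity at a single well-chosen point is the idea of the witness theorem in~\cite{BCSS}. The closest work to ours is by Balaji, Clemente, Nosan, Shirmohammadi and Worrell~\cite{BCNSW}. Motivated by context-free grammars, they used Newton's iteration on power series to reduce \EqAlg{} to the degree problem for circuits, which in turn reduces to \PosSLP{}~\cite{ABKM}. For fixed degree and rational points, their result and our Theorem~\ref{th:bit} give a second route to a polynomial operation count. Our direct argument also covers circuits and irrational minimizers.

\paragraph{Tools for the lower bounds.}
We borrow the exact augmented Lagrangian of Di Pillo and Grippo~\cite{DG}. The use of Chebyshev polynomials to make a univariate real problem NP-hard comes from Perrucci and Sabia~\cite{PS}.

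\subsection{Notation and computational preliminaries}\label{sec:prelim}

Norms of vectors and derivatives are Euclidean and operator norms. For a polynomial, $\|f\|_1$ is the sum of the absolute values of its coefficients.

A \emph{circuit} is a straight-line program that starts from the variables and the constant $1$ and uses $+,-,\times$. It is \emph{pure} if it does not use the constant $1$. An integer polynomial without constant term, listed by monomials, has a pure circuit of polynomial size, by repeated doubling and squaring.

The problem \PosSLP{} asks whether the integer computed by a circuit without variables is positive. An \emph{arithmetic step} is an exact operation $+,-,\times,\div$ or a comparison of rational numbers; rounding is not allowed. A problem with binary input can be decided in polynomially many arithmetic steps if and only if it can be decided in polynomial time with a \PosSLP{} oracle~\cite{ABKM}. We know of no unconditional NP-hardness result for \PosSLP{}; see~\cite{BJ} for a conditional one. The class $\forall\R\supseteq\mathrm{coNP}$ consists of the problems that reduce to infeasibility of polynomial systems over $\R$.

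In Section~\ref{sec:test}, circuits may also divide by non-zero gates that involve no variable, and rational inputs are given in this form. Binary fractions are a special case. We use three standard facts about a circuit of size $L\ge n$ for $f$.
\begin{enumerate}
\item We have $\deg f\le 2^L$, and $\nabla f$ and $\nabla^2f$ have circuits of polynomial size.
\item Carrying a denominator along with each gate gives a division-free circuit of size $O(L)$ for a positive integer multiple of $f$.
\item Replacing variable-free gates by their absolute values, and the other subtractions by additions, gives a polynomial $\hat f$ whose coefficients dominate those of $f$ in absolute value. Hence $\|f\|_1\le\hat f(1,\dots,1)$. If $R\ge\max(1,\|x\|_\infty)$, then $\|\mathrm D^jf(x)\|\le 2^{jL}\hat f(R,\dots,R)$.
\end{enumerate}

\section{\pl{} is an identity}

This section collects the analytic facts we need. The arguments are classical, and we include them for completeness.

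\subsection{Eliminating the strongly convex variables}

Split the variables as $x=(u,y)\in\R^m\times\R^r$. Let $f$ be analytic near $\bar x=(\bar u,\bar y)$, with
\begin{equation}\label{eq:split}
\nabla_yf(\bar x)=0\qquad\text{and}\qquad\nabla^2_{yy}f(\bar x)\succ0.
\end{equation}
Near $\bar x$, the solutions of $\nabla_yf=0$ form the graph of an analytic map $y(u)$. The \emph{reduced function} is
\[
\varphi(u)=f(u,y(u)).
\]
The chain rule gives $\nabla f(u,y(u))=(\nabla\varphi(u),0)$. It also shows that $\nabla^2\varphi(\bar u)$ is the Schur complement of $\nabla^2_{yy}f(\bar x)$ in $\nabla^2f(\bar x)$, so that
\begin{equation}\label{eq:rank}
\rank\nabla^2f(\bar x)=r+\rank\nabla^2\varphi(\bar u).
\end{equation}

\begin{lemma}\label{lem:transfer}
Under~\eqref{eq:split}, $\bar x$ is a local minimum of $f$ if and only if $\bar u$ is a local minimum of $\varphi$. The same holds for $\theta$-minima.
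\end{lemma}
\begin{proof}
For $u$ near $\bar u$, the function $f(u,\cdot)$ is uniformly strongly convex on a fixed ball containing $y(u)$. So there is a constant $C$ such that, near $\bar x$,
\[
0\le f(u,y)-\varphi(u)\le C\|\nabla f(u,y)\|^2\qquad\text{and}\qquad\|y-y(u)\|\le C\|\nabla f(u,y)\|.
\]
Since $f\ge\varphi$ with equality on the graph, the first claim follows. Restricting~\eqref{eq:loja} for $f$ to the graph gives~\eqref{eq:loja} for $\varphi$. Conversely, assume $\bar u$ is a $\theta$-minimum of $\varphi$. The second estimate and Lipschitz continuity of $\nabla f$ give $\|\nabla\varphi(u)\|=O(\|\nabla f(u,y)\|)$. Therefore
\[
f(u,y)-f(\bar x)=O\big(\|\nabla f(u,y)\|^{1/\theta}+\|\nabla f(u,y)\|^2\big),
\]
which yields~\eqref{eq:loja} because $1/\theta\le2$.
\end{proof}

\begin{proposition}\label{prop:identity}
Assume~\eqref{eq:split} and let $\theta\in[\frac12,\frac34)$. Then $\bar x$ is a $\theta$-minimum with $\rank\nabla^2f(\bar x)=r$ if and only if $\varphi$ is constant near $\bar u$.
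\end{proposition}
\begin{proof}
If $\varphi$ is constant, apply Lemma~\ref{lem:transfer} and~\eqref{eq:rank}. Conversely, the same two facts show that $\bar u$ is a $\theta$-minimum of $\varphi$ with $\nabla^2\varphi(\bar u)=0$. Suppose $\varphi-\varphi(\bar u)$ is not zero, and let $\varphi_k$ be the lowest homogeneous part of its Taylor series. Then $k\ge3$, and $k$ is even because $\varphi_k\ge0$. Pick $a$ with $\varphi_k(a)>0$. Along $\bar u+ta$, the gap in value has order $t^k$ while $\|\nabla\varphi\|=O(|t|^{k-1})$. Hence~\eqref{eq:loja} forces $\theta\ge1-\frac1k\ge\frac34$, a contradiction.
\end{proof}

A positive semidefinite matrix of rank $r$ has a positive definite principal submatrix of size $r$. So every local minimum admits a splitting~\eqref{eq:split} with $r=\rank\nabla^2f(\bar x)$, and all exponents in $[\frac12,\frac34)$ define the same class of minima. Compare~\cite[Rem.~2.21]{RB}, which concerns exponents up to $\frac23$ under weaker regularity.

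\subsection{Eliminating constraints}

The next lemma goes in the opposite direction: it turns an implicitly defined function into a reduced function.

\begin{lemma}\label{lem:penalty}
Let $h\colon\R^{m+\ell}\to\R$ and $g\colon\R^{m+\ell}\to\R^\ell$ be polynomial in $(u,y)$, with $g(0)=0$ and $J=\mathrm D_yg(0)$ invertible. Let $y(u)$ be the solution of $g(u,y)=0$ near the origin. With $z=(y,\lambda)$, set
\[
\mathcal L(u,z)=h(u,y)+\big\langle\lambda-J^{-\top}\nabla_yh(0),\,g(u,y)\big\rangle .
\]
Then $G=\nabla^2_{zz}\mathcal L(0)$ is invertible. For $M\ge\|G^{-1}\|$, the polynomial $\Phi=\mathcal L+M\|\nabla_z\mathcal L\|^2$ satisfies~\eqref{eq:split} at the origin with respect to $z$, and its reduced function is $h(u,y(u))$.
\end{lemma}
\begin{proof}
We have $\nabla_z\mathcal L(0)=0$ and $G=\left[\begin{smallmatrix}*&J^\top\\ J&0\end{smallmatrix}\right]$, which is invertible. So $\nabla_z\mathcal L=0$ has an analytic solution $z(u)$ with $z(0)=0$. Its first block is $y(u)$ because $\nabla_\lambda\mathcal L=g$. Along this solution, $\nabla_z\Phi=(I+2M\nabla^2_{zz}\mathcal L)\nabla_z\mathcal L=0$ and $\Phi=h$. Finally, $\nabla^2_{zz}\Phi(0)=G+2MG^2$. Each eigenvalue $\sigma$ of $G$ satisfies $M|\sigma|\ge1$, so $\sigma+2M\sigma^2\ge|\sigma|>0$.
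\end{proof}

\section{One run of Newton's method decides \pl{}}\label{sec:test}

\begin{theorem}\label{th:main}
Given a circuit for $f\in\Q[x_1,\dots,x_n]$ and a point $\bar x\in\Q^n$, one can decide whether $\bar x$ is a \pl{} minimum of $f$ deterministically, in a number of arithmetic steps polynomial in the input size. This problem is equivalent to \PosSLP{} under polynomial-time Turing reductions.
\end{theorem}

Minimizers are often irrational, so we prove a more general statement. Its input is a point $x_0=(u_0,y_0)\in\Q^m\times\Q^r$ and rationals $\beta\ge\mu>0$ that satisfy a Kantorovich-type condition:
\begin{equation}\tag{K}\label{eq:K}
\begin{gathered}
\|\mathrm D^2f(x)\|,\ \|\mathrm D^3f(x)\|\le\beta\quad\text{whenever }\|x-x_0\|\le1,\\
\nabla^2_{yy}f(x_0)\succeq\mu I,\qquad\|\nabla_yf(x_0)\|\le\frac{\mu^2}{32\beta}.
\end{gathered}
\end{equation}
A valid $\beta$ can be read off the circuit (Section~\ref{sec:prelim}). Set
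\[
\rho=\frac{\mu}{4\beta},\qquad\delta=\frac{\mu^2}{32\beta^2},\qquad\mathcal W=\{(u,y):\|u-u_0\|<\delta,\ \|y-y_0\|<\rho\}.
\]
Given any \pl{} minimum with Hessian rank $r$, there are a splitting and constants $\mu,\beta$ such that every sufficiently close $x_0$ satisfies~\eqref{eq:K} and $\mathcal W$ contains that minimum.

\begin{theorem}\label{th:approx}
Given a circuit for $f$ and data satisfying~\eqref{eq:K}, one can decide in polynomially many arithmetic steps whether $\mathcal W$ contains a \pl{} minimum $\bar x$ with $\rank\nabla^2f(\bar x)=r$. If it does, then every point of $\mathcal W$ where $\nabla_yf=0$ is such a minimum, and
\[
0\le f(x)-f(\bar x)\le\frac1\mu\|\nabla f(x)\|^2\qquad\text{for all }x\in\mathcal W.
\]
\end{theorem}

By Proposition~\ref{prop:identity}, the task is to test whether $\nabla\varphi$ vanishes identically. We first find one point at which it cannot be too small unless it does. We then evaluate it there with Newton's method.

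\subsection{A non-zero algebraic function is not too small}

\begin{lemma}\label{lem:sep}
Let $g_1,\dots,g_r,h$ be integer polynomials in $(u,y)\in\R^m\times\R^r$, where $m\ge1$ and $n=m+r$. Let $d,F\ge1$ be integers that bound their degrees and their norms $\|\cdot\|_1$, respectively. Let $y(u)$ be analytic on an open ball $U$ centered at $0$, with $g(u,y(u))=0$ and $\mathrm D_yg(0,y(0))$ invertible. Define $\psi(u)=h(u,y(u))$ and
\[
D=2\big((n+1)d\big)^n,\qquad H=(4F)^{(n+1)D},\qquad\gamma(t)=\big(t,t^D,\dots,t^{D^{m-1}}\big).
\]
If $\psi$ is not identically zero, then
\[
|\psi(\gamma(t))|\ge|t|^{D^m}\qquad\text{whenever }0<|t|\le\tfrac1{2H}\text{ and }\gamma(t)\in U.
\]
\end{lemma}
\begin{proof}
\emph{A relation between $u$, $g$ and $h$.}
Consider the $N=D^{n+1}$ products $u^\alpha g^\nu h^j$ in which all $n+1$ exponents are less than $D$. Each has degree less than $(n+1)dD$, so together they involve at most $((n+1)dD)^n=N/2$ monomials. Their coefficients are bounded by $A=F^{(n+1)D}$. Siegel's lemma~\cite[Lem.~2.9.1]{BG} states that $N'<N$ homogeneous linear equations in $N$ unknowns, with integer coefficients bounded by $A$, have a non-zero integer solution bounded by $(NA)^{N'/(N-N')}$. This gives a polynomial identity
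\begin{equation}\label{eq:relation}
\sum_\nu g^\nu\,Q_\nu(u,h)=0,
\end{equation}
where the $Q_\nu$ are integer polynomials, not all zero, of degree less than $D$ in each variable. Moreover $\|Q_\nu\|_1\le N^2A\le H$, since $D^2\le4^D$.

\emph{An equation for $\psi$.}
Choose $\nu$ of minimal total degree such that $Q_\nu\ne0$. Near $(0,y(0))$, the functions $(u,g)$ are analytic coordinates, and $h=\psi(u)$ where $g=0$. Expand~\eqref{eq:relation} in powers of $g$. By minimality of $\nu$, the coefficient of $g^\nu$ is $Q_\nu(u,\psi(u))$. This function therefore vanishes near $0$, hence on $U$. Analytic functions on $U$ form an integral domain and $\psi\neq0$, so we may cancel a power of $\psi$ to obtain
\begin{equation}\label{eq:annihilator}
a_0(u)+\sum_{j\ge1}a_j(u)\psi(u)^j=0\quad\text{on }U,\qquad a_0\ne0,\qquad\sum_{j\ge0}\|a_j\|_1\le H.
\end{equation}

\emph{Evaluation on the curve.}
The substitution $u=\gamma(t)$ maps distinct monomials of $a_0$ to distinct powers of $t$. So $a_0(\gamma(t))$ is a non-zero integer polynomial, and its lowest term has some degree $e\le D^m-1$. For $t$ as in the statement,
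\[
|a_0(\gamma(t))|\ge|t|^e(1-H|t|)\ge\tfrac12|t|^{D^m-1}.
\]
If $|\psi(\gamma(t))|>1$, we are done. Otherwise~\eqref{eq:annihilator} gives $|a_0(\gamma(t))|\le H|\psi(\gamma(t))|$, and the claim follows from $\frac1{2H}\ge|t|$.
\end{proof}

\subsection{The test}

From now on we translate so that $x_0=0$.

\begin{lemma}\label{lem:newton}
Assume~\eqref{eq:K} and let $\|u\|<\delta$. On the ball $\|y\|\le\rho$, the function $f(u,\cdot)$ is $\frac\mu2$-strongly convex and has a unique critical point $y(u)$, which depends analytically on $u$. Newton's iterates for $f(u,\cdot)$, started at $y_0=0$, stay in this ball and satisfy
\[
\beta\,\|y_k-y(u)\|\le\mu\,8^{-2^k}.
\]
\end{lemma}
\begin{proof}
On the ball we have $\|(u,y)\|\le2\rho\le1$, so $\nabla^2_{yy}f\succeq(\mu-2\beta\rho)I=\frac\mu2I$. Also $\|\nabla_yf(u,0)\|\le\frac{\mu^2}{32\beta}+\beta\delta=\frac{\mu\rho}4$. The minimizer $y^*$ over the ball satisfies $\langle\nabla_yf(u,y^*),y^*\rangle\le0$, hence
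\[
\tfrac\mu2\|y^*\|^2\le\langle\nabla_yf(u,y^*)-\nabla_yf(u,0),y^*\rangle\le\tfrac{\mu\rho}4\|y^*\|.
\]
Thus $\|y^*\|\le\frac\rho2$, and $y^*$ is the unique critical point. It is analytic in $u$ by the implicit function theorem.

Let $e_k=\|y_k-y^*\|$. As long as $e_k\le\frac\rho2$, the iterate lies in the ball and the usual Newton estimate gives $e_{k+1}\le\frac2\mu\cdot\frac\beta2e_k^2$. Since $e_0\le\frac\rho2=\frac{\mu}{8\beta}$, induction yields $\frac\beta\mu e_k\le8^{-2^k}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:approx}]
By Lemma~\ref{lem:newton}, the reduced function $\varphi$ is analytic on the ball $U=\{\|u\|<\delta\}$, and every critical point of $f$ in $\mathcal W$ lies on the graph of $y(u)$. If $\varphi$ is constant near one point, it is constant on $U$. By Proposition~\ref{prop:identity}, the answer is therefore positive exactly when $\varphi$ is constant on $U$. In that case all points of the graph are \pl{} minima of Hessian rank $r$, and the stated inequalities follow from $\frac\mu2$-strong convexity in $y$. If $m=0$ the answer is always positive, so assume $m\ge1$.

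Multiply $f$, $\mu$ and $\beta$ by a positive integer so that $f$ has integer coefficients. This preserves~\eqref{eq:K} and $\mathcal W$. We apply Lemma~\ref{lem:sep} to
\[
g=\nabla_yf\qquad\text{and}\qquad h=\|\nabla_uf\|^2,\qquad\text{for which}\qquad\psi=\|\nabla\varphi\|^2 .
\]
If the integers $d_0,F_0\ge1$ bound $\deg f$ and $\|f\|_1$, we may take $d=2d_0$ and $F=n(d_0F_0)^2$. The test is as follows.
\begin{enumerate}
\item Compute $\tau=\min\{\frac1{2H},\frac\delta{2n}\}$, $\varepsilon=\tau^{D^m}$ and $u^*=\gamma(\tau)\in U$.
\item Run Newton's method on $f(u^*,\cdot)$ from $0$, up to the first $k$ with $\mu\,8^{-2^k}\le\varepsilon/3$.
\item Accept if and only if $\|\nabla f(u^*,y_k)\|^2\le\varepsilon^2/4$.
\end{enumerate}
By Lemma~\ref{lem:newton}, the vector $\nabla f(u^*,y_k)$ is within $\varepsilon/3$ of $(\nabla\varphi(u^*),0)$. If $\varphi$ is constant, the test accepts. If not, Lemma~\ref{lem:sep} gives $\|\nabla\varphi(u^*)\|\ge\sqrt\varepsilon\ge\varepsilon$, and the test rejects.

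It remains to count the steps. Let $L\ge n$ be the input size and $C=4+F+\beta+1/\mu$. Then $\log d=O(L)$ and $\log\log C=O(L)$. Every exponent in step~1, including the one that defines $H$, has $O(n^2\log(nd))$ bits, so repeated squaring is cheap. The number of Newton iterations is
\[
k=O\big(n^2\log(nd)+\log\log C\big).
\]
Each iteration evaluates a gradient and a Hessian and solves one linear system.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Reject unless $\nabla f(\bar x)=0$ and $\nabla^2f(\bar x)\succeq0$. Symmetric Gaussian elimination checks the latter. It also returns the rank $r$ and a positive definite principal submatrix $A$ of size $r$, which determines the splitting. Compute $\beta\ge1$ as in Section~\ref{sec:prelim}, and take $\mu=1/\operatorname{trace}(A^{-1})$, or $\mu=\beta$ if $r=0$. Then~\eqref{eq:K} holds at $x_0=\bar x$, and the test of Theorem~\ref{th:approx} accepts exactly when $\bar x$ is a \pl{} minimum.

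This gives the reduction to \PosSLP{}. Conversely, an integer $c$ is positive if and only if $0$ is a \pl{} minimum of $(2c-1)x^2$.
\end{proof}

\begin{corollary}\label{cor:manifolds}
Let $f$ and $g=(g_1,\dots,g_\ell)$ be given by circuits, and let $\bar x\in\Q^n$ satisfy $g(\bar x)=0$. The following can be decided in polynomially many arithmetic steps:
\begin{enumerate}
\item[(i)] whether $\bar x$ is a \pl{} minimum of $f$ on the Riemannian submanifold $\{g=0\}$, assuming that $\mathrm Dg(\bar x)$ has rank $\ell$;
\item[(ii)] whether $\dist(x,g^{-1}(0))=O(\|g(x)\|)$ near $\bar x$, with no assumption on $\mathrm Dg$.
\end{enumerate}
\end{corollary}
\begin{proof}
For (i), split the variables so that $\mathrm D_yg(\bar x)$ is invertible. Then $u$ is a chart, and passing to it changes gradient norms by bounded factors. Lemmas~\ref{lem:penalty} and~\ref{lem:transfer} turn the problem into an unconstrained one. For $M$, take the sum of the absolute values of the entries of $G^{-1}$. The property in (ii) is quadratic growth of $\|g\|^2$, which is equivalent to \pl{} by~\cite{RB}.
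\end{proof}

\begin{remark}[Inequalities]
Property (ii) is known as metric subregularity. Its analogue for a single inequality is coNP-hard. Indeed, let $q$ be a quartic form. By homogeneity, $\dist(x,\{q\ge0\})=O(\max(0,-q(x)))$ near $0$ if and only if $q$ is non-negative, and this is coNP-hard to decide~\cite{MK}.
\end{remark}

\section{Counting bits}

A \emph{proper system} is a system $Y=P(X,Y)$ of $\ell$ integer polynomial equations, in parameters $X=(X_1,\dots,X_m)$ and unknowns $Y=(Y_1,\dots,Y_\ell)$, such that $P(0,0)=0$ and $\mathrm D_YP(0,0)=0$. It has a unique power series solution $Y(X)$ with $Y(0)=0$, and this series converges near $0$. The problem \EqAlg{} of~\cite{BCNSW} asks whether $Y_1(X)$ is the zero series. We take $P$ to be listed by monomials.

\begin{theorem}\label{th:bit}
Fix $d\ge4$. Deciding whether a rational point is a \pl{} minimum of a polynomial of degree at most $d$, listed by its rational coefficients, is equivalent to \EqAlg{} under polynomial-time many-one reductions. This remains true if the point is required to have corank one.
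\end{theorem}

\subsection{Algebraic series are reduced functions of quartics}

\begin{proposition}\label{prop:realize}
Given pure circuits for the right-hand sides of a proper system, one can compute in polynomial time the coefficients of an integer polynomial $f(X,z)$ of degree at most four that satisfies~\eqref{eq:split} at the origin with respect to $z$ and has reduced function $Y_1(X)$.
\end{proposition}
\begin{proof}
We first make the system quadratic. Introduce an unknown $Z_j$ for each product gate. Every gate is then an integer linear form in $(X,Y,Z)$, with coefficients at most $2^L$ in absolute value if the circuits have size $L$. The $j$th product gate gives an equation $Z_j=Q_j(X,Y,Z)$, where $Q_j$ is a product of two such forms.

The circuits are pure, so product gates compute polynomials with no terms of degree less than two. As $\mathrm D_YP(0,0)=0$, the linear form for $P_i$ involves only $X$ and $Z$. Replace each $Z_j$ in that form by $Q_j$, and use the result as the equation for $Y_i$. We obtain a proper system of degree at most two in the unknowns $(Y,Z)$, and its solution extends $Y(X)$.

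We may thus assume that $\deg P\le2$. Apply Lemma~\ref{lem:penalty} with $h=Y_1$ and $g=P-Y$. Here $J=-I$, so $\mathcal L$ is an integer polynomial of degree at most three. Choose an integer $M\ge\|G^{-1}\|$ of polynomial bit length, and take $f=\Phi$.
\end{proof}

By~\eqref{eq:rank}, if $Y_1$ has no terms of degree less than three, then the origin is a critical point of $f$ of corank $m$.

\begin{proof}[Proof of Theorem~\ref{th:bit}]
\emph{From \EqAlg{} to \pl{}.}
Apply Lemma~\ref{lem:sep} with $g=Y-P$ and $h=Y_1$. It shows that $Y_1(X)$ is zero if and only if $Y_1(\gamma(t))$ is zero. The exponents in $\gamma$ have polynomially many bits, so the proper system
\[
Y_0=t^4Y_1,\qquad Y=P(\gamma(t),Y)
\]
has pure circuits of polynomial size. Proposition~\ref{prop:realize} gives a quartic with reduced function $t^4Y_1(\gamma(t))$ and corank one at the origin. By Proposition~\ref{prop:identity}, the origin is a \pl{} minimum if and only if $Y_1$ is zero.

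\emph{From \pl{} to \EqAlg{}.}
Translate and scale so that $\bar x=0$, $f(0)=0$ and $f$ has integer coefficients. The linear algebra in the proof of Theorem~\ref{th:main} now takes polynomial time. It either settles the question or yields a splitting with $m\ge1$ and $A=\nabla^2_{yy}f(0)\succ0$ of size $r=\rank\nabla^2f(0)$. Let $\Delta=\det A$. Since $\nabla f(0)=0$, we can write
\[
\nabla_yf(\Delta^2X,\Delta W)=\Delta AW+\Delta^2R(X,W),
\]
where $R$ has integer coefficients, $R(0,0)=0$ and $\mathrm D_WR(0,0)=0$. Therefore
\begin{equation}\label{eq:proper}
Y_1=f(\Delta^2X,\Delta W),\qquad W=-\operatorname{adj}(A)\,R(X,W)
\end{equation}
is a proper system in the unknowns $(Y_1,W)$. Its solution satisfies $Y_1(X)=\varphi(\Delta^2X)$. Proposition~\ref{prop:identity} concludes the proof.
\end{proof}

\subsection{Identity testing, small rank and small degree}

A circuit can compute integers that are too long to write down. Homogenization lets us feed them to Proposition~\ref{prop:realize} nonetheless.

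\begin{lemma}\label{lem:homog}
Given a circuit for $p\in\Z[s]$, one can compute in polynomial time an even integer $K\ge4$ and a pure circuit for the form $t^Kp(s/t)$.
\end{lemma}
\begin{proof}
Let $p_1,\dots,p_L$ be the gates. We compute $t^{2^j}p_j(s/t)$ for each $j$ in turn, with the inputs $s$ and $1$ represented in degree one by $s$ and $t$. For gate $j$, multiply both operands by powers of $t$ to bring them to degree $2^{j-1}$. Then apply the operation. If it is a sum or a difference, multiply the result by $t^{2^{j-1}}$. All powers of $t$ come from repeated squaring. A last multiplication brings the output to degree $K=2^{L+2}$.
\end{proof}

\begin{corollary}
Testing whether a circuit computes the zero polynomial reduces in polynomial time to recognizing \pl{} minima of quartics at corank one.
\end{corollary}
\begin{proof}
By~\cite{ABKM}, it suffices to treat circuits that compute an integer $c$. Lemma~\ref{lem:homog} and Proposition~\ref{prop:realize} give a quartic with reduced function $ct^K$ in the single variable $t$. Apply Proposition~\ref{prop:identity}.
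\end{proof}

So a deterministic polynomial-time \pl{} test would derandomize polynomial identity testing. While a small corank does not help, a small rank does.

\begin{proposition}
In the setting of Theorem~\ref{th:bit}, let $r=\rank\nabla^2f(\bar x)$. There is a randomized algorithm, with bit complexity polynomial in the input length and $d^r$, that always accepts \pl{} minima and rejects other points with probability at least $\frac12$.
\end{proposition}
\begin{proof}
Write~\eqref{eq:proper} as $Y=P(X,Y)$, and let $K=d^{r+1}$. Suppose $Y_1\neq0$, let $\chi$ be its lowest homogeneous part, and pick $a$ with $\chi(a)\ne0$. The origin is an isolated solution of the square system $Y=P(ta,Y)$, $Y_1=0$ in the variables $(t,Y)$, with multiplicity $\deg\chi$. B\'ezout's inequality bounds the multiplicity of an isolated solution by the product of the degrees~\cite[Ex.~12.3.1]{Fulton}, so $\deg\chi\le K$.

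The algorithm draws $a$ uniformly from $\{1,\dots,2K\}^m$ and accepts if $Y_1(ta)=0$ modulo $t^{K+1}$. The Schwartz--Zippel lemma gives the error probability. The truncated series is obtained by $K$ rounds of $Y\leftarrow P(ta,Y)$ from $Y=0$, carried out modulo $t^{K+1}$.

To bound the bit lengths, let $F\ge1$ bound $\|P_i(ta,Y)\|_1$ for all $i$. Each monomial of $P_i(ta,Y)$ is divisible by $t$ or has degree at least two in $Y$. Hence, for complex $|t|\le F^{-2}$, all untruncated iterates satisfy $\|Y\|_\infty\le1/F$. By Cauchy's estimate, their coefficients of $t^j$ are integers of modulus at most $F^{2j}$.
\end{proof}

\begin{remark}[Cubics]
In degree three the problem can be solved in polynomial time: a critical point $\bar x$ is a \pl{} minimum if and only if $\nabla^2f(\bar x)\succeq0$ and $\nabla f$ vanishes on $\bar x+\ker\nabla^2f(\bar x)$. Sufficiency follows from Proposition~\ref{prop:identity}. For necessity, note that a cubic is constant on the line through two critical points of equal value. So the manifold $\mathcal S$ is locally star-shaped at $\bar x$, and hence coincides locally with its affine tangent space.
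\end{remark}

\section{Weaker conditions are harder}

We now relax \pl{}, either by dropping the inequality~\eqref{eq:loja} or by increasing its exponent.

\subsection{Local minimality is hard at corank two}

\begin{theorem}\label{th:corank}
Consider polynomials of degree at most four, listed by their rational coefficients, at rational points.
\begin{enumerate}
\item[(i)] At corank one, deciding local minimality is equivalent to \PosSLP{} under polynomial-time Turing reductions.
\item[(ii)] At corank two, deciding local minimality is coNP-hard.
\item[(iii)] At corank three, recognizing $\theta$-minima is coNP-hard for every $\theta\in[\frac34,1)$.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) Given a circuit for an integer $c$, Lemma~\ref{lem:homog} and Proposition~\ref{prop:realize} give a quartic with reduced function $(2c-1)t^K$. By Lemma~\ref{lem:transfer}, the origin is a local minimum if and only if $c>0$.

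For the converse, normalize $\bar x=0$ and $f(0)=0$. Reject unless the gradient vanishes and the Hessian is positive semidefinite. Accept if the test of Section~\ref{sec:test} finds that $\varphi$ is constant. Otherwise, Lemma~\ref{lem:sep} with $h=f$ and $m=1$ gives $|\varphi(t)|\ge|t|^D$ for $0<|t|\le\tau$, with $D$ and $\tau$ as in that test. So $\varphi$ has constant sign on each of $(0,\tau]$ and $[-\tau,0)$. The origin is a local minimum exactly when $\varphi(\tau)$ and $\varphi(-\tau)$ are positive. Lemma~\ref{lem:newton} gives both values to within $\tau^D/3$ in polynomially many arithmetic steps, which determines their signs.

(ii) We reduce from the NP-complete partition problem: given $a\in\Z^\ell$, is there a $\xi\in\{\pm1\}^\ell$ with $\langle a,\xi\rangle=0$? Let $B\ge2$ be the least power of two with $B^2\ge400\,\ell\|a\|^2$. Let $x_i(s)$ be the Chebyshev polynomial of degree $B^i$, which is obtained by iterating $s\mapsto2s^2-1$ exactly $i\log_2B$ times. The polynomial
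\[
p(s)=2\langle a,x(s)\rangle^2+2\|a\|^2\sum_{i=1}^\ell\big(x_i(s)^2-1\big)^2-1
\]
has a circuit of polynomial size. We claim that $p\ge0$ on $\R$ if and only if there is no partition.

Suppose there is none. Given $s$, let $\xi\in\{\pm1\}^\ell$ be closest to $x=x(s)$. Then $|x_i-\xi_i|\le|x_i^2-1|$, and so
\[
1\le\langle a,\xi\rangle^2\le2\langle a,x\rangle^2+2\|a\|^2\|x-\xi\|^2\le p(s)+1.
\]
Suppose instead that $\xi_i=(-1)^{b_i}$ is a partition, with $b_i\in\{0,1\}$. Take $s=\cos\vartheta$, where $\vartheta=\pi\sum_{j=1}^\ell b_jB^{-j}$. Modulo $2\pi$, the angle $B^i\vartheta$ is within $\omega=2\pi/B$ of $\pi b_i$. Thus $x_i=\cos(B^i\vartheta)$ satisfies $|x_i-\xi_i|\le\omega$ and $|x_i^2-1|\le2\omega$. It follows that $p(s)\le10\,\ell\|a\|^2\omega^2-1\le\pi^2/10-1<0$, which proves the claim.

Now realize the form $\varphi(s,t)=t^Kp(s/t)$ of Lemma~\ref{lem:homog} as the reduced function of a quartic. The origin has corank two. As $K$ is even, it is a local minimum if and only if $p\ge0$.

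(iii) With $\varphi$ as in (ii), realize $\tilde\varphi(s,t,v)=v^4+v^2\varphi(s,t)$. If $\varphi\ge0$, then $|v|\le\tilde\varphi^{1/4}$ and
\[
2\tilde\varphi\le v\,\partial_v\tilde\varphi\le\tilde\varphi^{1/4}\|\nabla\tilde\varphi\|.
\]
So the origin is a $\theta$-minimum for every $\theta\ge\frac34$. Otherwise $\varphi$ takes negative values arbitrarily close to the origin, and the choice $v^2=-\varphi/2$ shows that $\tilde\varphi$ does too. Lemma~\ref{lem:transfer} transfers both conclusions to the quartic.
\end{proof}

\subsection{Larger exponents are hard even at global minimizers}

In the last reduction, the difficulty lies in deciding minimality. It persists when minimality is known and the exponent is only to be estimated roughly.

\begin{theorem}\label{th:exponents}
Fix $\theta\in[\frac34,1)$. Given $f$ as a sum of squares of rational quadratic forms, it is $\forall\R$-hard to distinguish the case where the origin is a $\frac34$-minimum from the case where it is not a $\theta$-minimum.
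\end{theorem}
\begin{proof}
It is $\forall\R$-hard to decide that a system of quadratic equations has no solution in the unit ball~\cite[Lem.~3.9]{Schaefer}. Homogenize the equations with a variable $x_0$, and add the equation $x_0^2=\|x\|^2+z^2$. This shows that it is $\forall\R$-hard to decide that given quadratic forms $q_1,\dots,q_k$ on $\R^n$ have no common zero other than the origin.

Choose $\ell\ge1$ with $2^{\ell+1}>\frac1{1-\theta}$. With new variables $w_{i,j}$, and the convention $w_{i,\ell+1}=0$, define
\[
f(x,w)=\sum_{i=1}^kq_i(x)^2+\sum_{i=1}^n\sum_{j=1}^\ell\big(w_{i,j}^2-x_iw_{i,j+1}\big)^2 .
\]
Downward induction on $j$ shows that the zero set of $f$ is $\mathcal S=\{(x,0):q_1(x)=\dots=q_k(x)=0\}$.

If $\mathcal S=\{0\}$, then $f$ is a positive definite quartic form, so $\|(x,w)\|\le Cf^{1/4}$ for some $C$. Euler's identity gives $4f\le Cf^{1/4}\|\nabla f\|$, and the origin is a $\frac34$-minimum.

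Now let $\mathcal S\ne\{0\}$, and suppose the origin is a $\theta$-minimum. By~\cite[Prop.~2.2]{RB}, there is a $c>0$ such that $f\ge c\dist(\cdot,\mathcal S)^{1/(1-\theta)}$ on an open neighborhood of the origin. That neighborhood contains a point $(x,0)\in\mathcal S$ with some $x_i\ne0$. For this $i$, set $w_{i,j}=x_is^{2^{j-1}}$ for $j\le\ell$, and leave the other entries of $w$ at zero. Along this curve, $f=x_i^4s^{2^{\ell+1}}$ while the distance to $\mathcal S$ is at least $|x_is|$. Letting $s\to0$ contradicts the choice of $\ell$.
\end{proof}

Thus Theorem~\ref{th:main} holds for all $\theta\in[\frac12,\frac34)$. It holds for no larger $\theta$, unless real feasibility of integer polynomial systems can be decided in polynomially many arithmetic steps.

\section{Conclusions and perspectives}

For a polynomial, the four equivalent conditions of~\cite{RB} amount to a semidefinite Hessian and one algebraic identity. Newton's method tests this identity in polynomially many arithmetic steps, and in the bit model the problem is equivalent to \EqAlg{}. Local minimality and the weaker \L ojasiewicz inequalities instead require inequalities for the reduced function, and these are hard even when that function has only two or three variables.

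Several questions remain.
\begin{itemize}
\item Can \pl{} minima of quartics be recognized in randomized polynomial time in the bit model? By Theorem~\ref{th:bit}, it suffices to treat corank one.
\item Lemma~\ref{lem:sep} uses integrality of the coefficients. We do not know a test with polynomially many operations for arbitrary real coefficients.
\item Proposition~\ref{prop:identity} applies to all analytic functions, including losses of networks with sigmoid activations. Extending the test to them would require a separation bound for non-algebraic functions.
\end{itemize}

\end{document}
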